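# Positive-Unlabeled Learning with Non-Negative Total Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The *non-negative risk estimator* for *positive-unlabeled* (PU) learning counters overfitting by clipping one part of the empirical risk at zero. Its rationale supports clipping the total risk equally well. We ask whether this choice matters, and answer the question for $\ell_2$-regularized deep ReLU networks of unbounded width. Clipping the part can *swap the two classes*: the test error can be arbitrarily close to one while the Bayes error is arbitrarily close to zero. Clipping the total, with the squared loss, gives asymptotically at most *twice the Bayes risk* on every distribution with bounded inputs, however fast the weight decay vanishes. More generally, one slope $\mu\in[0,1]$ governs every convex correction, whose worst low-noise risk ratio lies between $1/\mu$ and $1+1/\mu$. These results hold on the unlabeled data, and on test data when unlabeled data are plentiful. Finally, if the partial risk is left uncorrected, twice its negativity measures the generalization gap, with no Rademacher complexity in the bound.

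## 1 Introduction

PU learning, which goes back to [1], trains a binary classifier from *positive* (P) and *unlabeled* (U) data with no *negative* (N) data. A standard approach minimizes an *unbiased risk estimator* [2, 3]. Kiryo, Niu, du Plessis and Sugiyama [4] observed that flexible models drive this estimator below zero and overfit. Their remedy, *non-negative PU* (nnPU) learning, clips the term that estimates the risk on the N class.

Later corrections fall into two groups. The first follows [4] and acts on *partial risks*, using a maximum, an absolute value or a leaky rectifier [5, 6, 7]; see [8] for a recent survey. The second acts on the *total risk*, as *flooding* does in supervised learning [9]. To our knowledge, the training guarantees for the first group all rest on uniform convergence over the model, which holds for the uncorrected estimator as well.

However, a correction is needed precisely when uniform convergence on the P data fails. These guarantees therefore leave open whether non-negativity prevents overfitting, and whether it matters where it is imposed. Beyond uniform convergence, *tempered overfitting* has been proved for shortest programs, smallest binary networks and univariate ReLU networks [10, 11, 12], but those results concern the interpolation of labeled data.

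We settle both questions for all convex corrections under the squared loss. A correction has a bounded ratio to the Bayes risk if and only if it lets a negative partial risk fully cancel some positive loss on the P data. The exchange rate determines the worst low-noise ratio up to an additive one. nnPU allows no such cancellation and can learn the opposite of the Bayes classifier, also with the sigmoid loss recommended in [4]. Clipping the total risk allows full cancellation and loses at most a factor of two.

In addition, we show that the partial risk singled out in [4] is the right quantity to *monitor*. For the unbiased risk minimizer under the sigmoid loss, its negativity determines the generalization gap up to an approximation error and a term measurable from U data alone.

Section 2 reviews the setting, and Section 3 introduces general corrections. Section 4 states the results, and Section 5 concludes.

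## 2 Unbiased and non-negative PU learning

This section fixes the notation, mostly following [4].

**Problem settings.** Let $X\in\mathbb R^d$ be bounded and $Y\in\{\pm1\}$. Write $p$ for the law of $X$ and $p_{\rm p},p_{\rm n}$ for the class-conditional laws. The prior $\pi_{\rm p}=1-\pi_{\rm n}=\Pr(Y=+1)\in(0,1)$ is known, and $\eta(x)=\Pr(Y=+1\mid X=x)$. We observe independent i.i.d. samples $\mathcal X_{\rm p}$ from $p_{\rm p}$ and $\mathcal X_{\rm u}$ from $p$. Their sizes are $n_{\rm p},n_{\rm u}$, and averages over them are $\widehat{\mathbb E}_{\rm p},\widehat{\mathbb E}_{\rm u}$.

**Risk estimators.** We use the *squared loss* $\ell(t,y)=(ty-1)^2/4$ and the *sigmoid loss* $\ell(t,y)=1/(1+e^{ty})$. Let $R_{\rm p}^\pm(g)$, $R_{\rm n}^\pm(g)$ and $R_{\rm u}^\pm(g)$ be the means of $\ell(g(X),\pm1)$ under $p_{\rm p}$, $p_{\rm n}$ and $p$, with hats for sample averages. The risk is $R(g)=\pi_{\rm p}R_{\rm p}^+(g)+\pi_{\rm n}R_{\rm n}^-(g)$. Its two parts have the unbiased estimators
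$$A(g)=\pi_{\rm p}\widehat R_{\rm p}^+(g),\qquad B(g)=\widehat R_{\rm u}^-(g)-\pi_{\rm p}\widehat R_{\rm p}^-(g).$$
Unbiased PU learning minimizes $\widehat R_{\rm pu}=A+B$, and nnPU minimizes $A+\max\{0,B\}$.

We also consider the risk of predicting the hidden labels of the U data,
$$R_{\rm U}(g)=\widehat{\mathbb E}_{\rm u}\big[\eta\,\ell(g,+1)+(1-\eta)\,\ell(g,-1)\big].$$
With the zero-one loss, $R$ and $R_{\rm U}$ are written ${\rm err}$ and ${\rm err}_{\rm U}$. For the squared loss, the Bayes predictor is $g^*=2\eta-1$ and the Bayes risk is $R^*=\mathbb E[\eta(1-\eta)]$. Let $[g]$ be $g$ truncated to $[-1,1]$. Truncation keeps the sign and never increases the squared loss.

**Model.** Fix a depth $L\ge3$. Let $\mathcal G$ consist of all ReLU networks
$$g(x)=W_L\big(W_{L-1}\cdots(W_1\bar x)_+\cdots\big)_+,\qquad \bar x=(x,1),$$
of arbitrary finite widths. The *weight decay* penalty $\Omega(g)$ is the infimum of $\sum_l\|W_l\|_F^2$ over the representations of $g$. We put $N(g)=(\Omega(g)/L)^{L/2}$.

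## 3 Corrected PU learning

In this section, we place nnPU in a family of estimators.

### 3.1 Motivation

Since $\pi_{\rm n}R_{\rm n}^-(g)\ge0$, one may clip $B$. Since $R(g)\ge0$, one may instead clip $A+B$. The first choice is stricter and looks safer.

Consider, though, what zero nnPU risk demands. Every P point must be predicted positive, and at most a fraction $\pi_{\rm p}$ of the U points may be. Suppose that a few P points lie in a negative cluster where individual points are costly to memorize. The cheapest way to fit them is to call the whole cluster positive. This uses up the allowance $\pi_{\rm p}$, and the true positives in $\mathcal X_{\rm u}$ must then be called negative. Clipping $A+B$ lets the learner leave those few P points unfitted.

### 3.2 Corrections and their leak

A *correction* is a continuous convex function $\Phi:[0,\infty)\times\mathbb R\to[0,\infty)$ with $\Phi(a,b)=a+b$ whenever $b\ge0$. It defines the estimator $R_\Phi(g)=\Phi(A(g),B(g))$. Given $\lambda>0$, let $g_\Phi$ be any network satisfying
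$$R_\Phi(g_\Phi)+\lambda\Omega(g_\Phi)\le\inf_{g\in\mathcal G}\{R_\Phi(g)+\lambda\Omega(g)\}+\lambda. \tag{1}$$
The slack ensures existence, and exact minimizers are included.

The *leak* of $\Phi$ is
$$\mu=\sup\{a/|b| : b<0,\ \Phi(a,b)=0\},\qquad \sup\emptyset=0.$$
A convex function lies above its tangent planes, so $\Phi(a,b)\ge a+b$ everywhere and $0\le\mu\le1$. Table 1 gives examples.

**Table 1:** Corrections and their worst-case limiting ratios to $R^*$ under the squared loss.

| Name | $\Phi(a,b)$ | Leak | Ratio |
|---|---|---|---|
| nnPU [4] | $a+\max\{0,b\}$ | $0$ | $\infty$ |
| Absolute value, leaky rectifier [5, 6] | $a+\max\{b,-\gamma b\}$, $\gamma>0$ | $0$ | $\infty$ |
| Intermediate | $\max\{0,\,a+b,\,a+\mu b\}$ | $\mu$ | between $1/\mu$ and $1+1/\mu$ |
| Total clipping | $\max\{0,a+b\}$ | $1$ | at most $2$ |
| Flooding [9] at level zero | $\lvert a+b\rvert$ | $1$ | at most $2$ |

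## 4 Theoretical analyses

All limits are taken as $n_{\rm p},n_{\rm u}\to\infty$ with the distribution fixed. The proofs are in Appendix A.

### 4.1 Class swap

In $\mathbb R^6$, take the cube $Q=[1,2]\times[0,1]^5$ and the segment $I=\{-1\}\times[0,1]\times\{0\}^4$. For $0<\epsilon<1/2$ and $0<w<1$, define the distribution $\mathcal D_{\epsilon,w}$ as follows:

- with probability $w$, $X$ is uniform on $Q$, where $\eta=1$;
- with probability $1-w$, $X$ is uniform on $I$, where $\eta=\epsilon$.

The sign of the first coordinate attains the Bayes error $(1-w)\epsilon$.

**Theorem 1 (Class swap).** *Let $\Phi$ have leak $0$, and let $\ell$ be the sigmoid or the squared loss. Assume that $\lambda=n_{\rm p}^{-k}$ for a fixed $k\ge2/L$ and that $n_{\rm u}\ge n_{\rm p}$. Then, under $\mathcal D_{\epsilon,1/2}$,*
$${\rm err}_{\rm U}(g_\Phi)\ge1-3\epsilon-o_p(1).$$
*If $n_{\rm u}\ge n_{\rm p}^2$, the same bound holds for ${\rm err}(g_\Phi)$.*

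Thus nnPU can be far worse than a constant classifier, with the correct prior and unlimited U data. The weight decay is ordinary: $\lambda=1/n_{\rm p}$ is covered, and so is $\lambda=1/\sqrt{n_{\rm p}}$ when $L\ge4$. The estimation error bound of [4] is not contradicted, since it is informative only when the model has small Rademacher complexity on the P data. If Lebesgue densities are wanted, the proof also applies with $I$ thickened to $[-1-1/n_{\rm p},-1]\times[0,1]\times[0,1/n_{\rm p}]^4$.

### 4.2 Ratio to the Bayes risk

Any positive leak rules out this failure at low noise.

**Theorem 2 (Risk bound).** *Let $\ell$ be the squared loss, and let $\lambda\to0$ at any rate. Assume that $\Phi(a_0,b_0)=0$ for some $a_0>\pi_{\rm p}R_{\rm p}^+(g^*)$, and put $\nu=a_0/|b_0|$. Then*
$$R_{\rm U}(g_\Phi)\le R^*+\frac{\pi_{\rm p}R_{\rm p}^+(g^*)}{\nu}+\pi_{\rm n}R_{\rm n}^-(g^*)+o_p(1)\le\Big(1+\frac1\nu\Big)R^*+o_p(1). \tag{2}$$
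*The same bounds hold for $R([g_\Phi])$ if $N(g_\Phi)=o_p(\sqrt{n_{\rm u}})$, and in particular if $\lambda^Ln_{\rm u}\to\infty$.*

For total clipping and flooding, $a_0$ is arbitrary and $\nu=1$. Hence $R_{\rm U}(g_\Phi)\le2R^*+o_p(1)$ for *every* distribution. No condition relates $\lambda$ to $n_{\rm p}$, so the model may be arbitrarily flexible relative to the P data.

In the setting of Theorem 1, the proof gives $N(g_\Phi)=o_p(n_{\rm p})$ for every correction. Take the squared loss and $n_{\rm u}\ge n_{\rm p}^2$, and note that ${\rm err}(g)\le4R([g])$. With the same data, model and weight decay, the limiting test error is at most $4\epsilon$ for total clipping and at least $1-3\epsilon$ for nnPU.

Theorem 2 rests on a deterministic alternative: the learned network either has small norm or is close to a given comparator on the U data.

**Lemma 3.** *Let $\ell$ be the squared loss, $\Phi(a_0,b_0)=0$ with $a_0>0$, and $\nu=a_0/|b_0|$. Let $0<s<1$, and let $h\in\mathcal G$ satisfy $A(h)\le a_0$ and $\widehat R_{\rm pu}(h)\ge0$. Then*
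$$\Omega(g_\Phi)\le\frac{L(\Omega(h)+1)}{2s}\qquad\text{or}\qquad\frac14\widehat{\mathbb E}_{\rm u}(g_\Phi-h)^2\le\frac{A(h)/\nu+B(h)}{1-s}.$$

The idea is that mixing a large network with $h$ lowers its penalty, while the curvature of $\widehat R_{\rm pu}$ comes from the U data alone. Such curvature inequalities are standard for least squares [13]. Seeking the smallest norm at a prescribed training risk is the *discrepancy principle* [14, 15], though here no noise level has to be supplied.

The dependence on the leak is tight.

**Theorem 4 (Tightness).** *Let $\Phi$ have leak $\mu\in(0,1)$, let $\ell$ be the squared loss, and take $\lambda$ and $n_{\rm u}$ as in Theorem 1. For every $\tau>0$, there are distributions $\mathcal D_{\epsilon,w}$ with arbitrarily small $R^*>0$ under which*
$$R_{\rm U}([g_\Phi])\ge(1/\mu-\tau)R^*-o_p(1).$$
*If $n_{\rm u}\ge n_{\rm p}^2$, the same bound holds for $R([g_\Phi])$.*

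As $R^*\to0$, we can let $\nu\to\mu$ in (2). The worst low-noise ratio therefore lies in $[1/\mu,\,1+1/\mu]$, the lower bound being trivial for $\mu=1$. When $R^*\ge a_0$, the truncated predictor has risk at most $1\le R^*/a_0$. Together with Theorem 1, this shows that *a correction has a bounded ratio to the Bayes risk if and only if its leak is positive*.

### 4.3 Generalization gap

We now leave $B$ uncorrected and ask what it reveals.

**Theorem 5 (Generalization gap).** *Let $\ell$ be the sigmoid loss, and let $\widehat g$ minimize $\widehat R_{\rm pu}+\lambda\Omega$ over $\mathcal G$ up to an error $\xi$. Fix $\delta\in(0,1)$ and $h\in\mathcal G$ with $h\le1$. Define*
$$e_{\rm p}=\Pr(Y=+1,\,h(X)<1),\qquad e_{\rm n}=\Pr(Y=-1,\,h(X)>-1),$$
$$M=\max\Big\{\ln n_{\rm u},\ \max_{x\in\mathcal X_{\rm u}}\widehat g(x)\Big\},\qquad\Delta=R_{\rm u}^-(\widehat g)-\widehat R_{\rm u}^-(\widehat g),$$
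$$\mathcal E=2e_{\rm p}+e_{\rm n}+\lambda M^{2/L}(\Omega(h)+L)+2\xi+C_\delta\Big(\frac{2\pi_{\rm p}}{\sqrt{n_{\rm p}}}+\frac8{\sqrt{n_{\rm u}}}\Big),$$
*where $C_\delta=\sqrt{\ln(4/\delta)/2}$. With probability at least $1-\delta$,*
$$\big|R(\widehat g)-\widehat R_{\rm pu}(\widehat g)-2\max\{0,-B(\widehat g)\}\big|\le\Delta+2\mathcal E, \tag{3}$$
$$-B(\widehat g)-\Delta\le R(\widehat g)\le-2B(\widehat g)+\Delta+3\mathcal E. \tag{4}$$
*If the model consists instead of pointwise minima of finitely many networks, with their penalties summed, the same holds with $M=\ln n_{\rm u}$.*

Here $M$ is observed, $\Delta$ can be estimated from held-out *unlabeled* data, and $\mathcal E$ is a regularized approximation error plus optimization and sampling terms. When $\Delta$ and $\mathcal E$ are small, (4) says that the test risk is large if and only if $B$ is substantially negative. By (3), the value $A+|B|$ on the training data then estimates the test risk, however severe the overfitting is.

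The closest result we know is RATT [16], which bounds the risk from above by adding randomly labeled data to the training set. We borrow its conditioning argument for one step. Theorem 5 leaves training unchanged and is two-sided.

## 5 Conclusions

For weight-decayed deep networks, the place where non-negativity is imposed decides whether it controls overfitting. The partial risk is a reliable monitor, but clipping it can swap the classes. Clipping the total risk costs at most a factor of two, and the leak quantifies the corrections in between.

Our results concern near-global minimizers. They do not describe the trajectory of the stochastic algorithm in [4], and we report no experiments. The additive gap between $1/\mu$ and $1+1/\mu$ remains open, as does an analogue of Theorem 2 for the sigmoid loss.

## A Proofs

### A.1 Preliminaries

We use three standard facts about $\mathcal G$.

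**Penalty.** Placing networks side by side and rescaling layers gives
$$\Omega(g+h)\le\Omega(g)+\Omega(h),\qquad\Omega(tg)=|t|^{2/L}\Omega(g),\qquad\Omega(1)\le L. \tag{5}$$
By rescaling and the AM–GM inequality, $N(g)$ is the infimum of $\prod_l\|W_l\|_F$. In particular, $g$ is $N(g)$-Lipschitz and $|g(x)|\le N(g)\|\bar x\|$.

**Approximation.** Two-layer ReLU networks are dense in the continuous functions on a compact set [17]. Adding identity layers shows that $\mathcal G$ is dense in $L^2(p)$.

**Uniform convergence.** Let $\|\bar X\|\le\rho$. By Theorem 1 of [18], the class $\{N(g)<N_0\}$ has Rademacher complexity at most $\rho(\sqrt{2L\ln2}+1)N_0/\sqrt n$ on $n$ points. Suppose that $\psi(x,0)$ is bounded and that $\psi(x,\cdot)$ is $K$-Lipschitz on $[-\rho N_0,\rho N_0]$. For an average $\widehat{\mathbb E}$ over $n$ i.i.d. points, symmetrization and contraction give
$$\sup_{N(g)<N_0}\big|\widehat{\mathbb E}\,\psi(x,g(x))-\mathbb E\,\psi(X,g(X))\big|=O_p\big((1+KN_0)/\sqrt n\big). \tag{6}$$

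### A.2 Proof of Theorem 1

We first prove two lemmas that hold for every $\mathcal D_{\epsilon,w}$. Write $n=n_{\rm p}$. Let $\mathbb E_I$ be the uniform average over $I$, and let $\widehat{\mathbb E}_Q$ be the average over the U points in $Q$.

**Lemma 6.** *Fix $\alpha\ge0$ and $c>0$. With probability tending to one, there are networks $f_t$, $0\le t\le2$, which depend only on $\mathcal X_{\rm p}$, are continuous in $t$, have $N(f_t)=O(n^{0.9})$, and satisfy:*

- *$f_t=\alpha$ on $I$, $0\le f_t\le c$ on $Q$, and $f_t=c$ at every P point in $Q$;*
- *$f_0=0$ on all but a vanishing fraction of $Q$, and $f_2=c$ on all of $Q$.*

*Proof.* Let $z_1,z_2,\ldots$ be the P points in $Q$, let $r=n^{-1/5}$, and put
$$S(x)=\sum_j\exp\big(-\|x-z_j\|^2/(2r^2)\big).$$
Then $S(z_j)\ge1$ and $\int S=O(nr^6)\to0$. Also $S\le ne^{-2/r^2}\to0$ on $I$. The off-diagonal terms of $\sum_jS(z_j)$ have total expectation $O(n^2r^6)=o(n)$. Hence $\sum_jS(z_j)\le2n$ with probability tending to one.

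We represent $S$ by the Fourier method of [19]. Let $\omega\sim\mathcal N(0,r^{-2}I_6)$ and $T(\omega)=\sum_je^{i\omega\cdot z_j}$. Then
$$S(x)=\mathbb E_\omega\big[|T|\cos(\omega\cdot x-\arg T)\big],\qquad\mathbb E_\omega|T|^2=\sum_jS(z_j)\le2n.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_\omega\big[|T|(1+\|\omega\|^2)\big]=O(\sqrt n\,r^{-2})=O(n^{0.9}).$$

On $Q\cup I$ we have $\|x\|\le3$. Write each cosine as $\varphi(u)$, with $u=v\cdot x$ and $v=\omega/\|\omega\|$, and expand
$$\varphi(u)=\varphi(-3)+\varphi'(-3)(u+3)_++\int_{-3}^3\varphi''(\tau)(u-\tau)_+\,{\rm d}\tau.$$
On $Q\cup I$, this expresses $S$ as an integral of ReLU units with bounded weights, against a signed measure of total variation $O(n^{0.9})$. Discretizing the compact set of weights gives a finite two-layer network $\widetilde S$ with no larger total variation and $|\widetilde S-S|\le1/8$ on $Q\cup I$. After balancing each unit, both layers have Frobenius norm $O(n^{0.45})$.

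Put $q(x)=2\widetilde S(x)-1/2-3(-x_1)_+$. For large $n$, we have $q(z_j)\ge1$, $q\ge-1$ on $Q$, and $q\le-3$ on $I$. Moreover $q\le0$ wherever $S\le1/8$, which by Markov's inequality is all but a vanishing fraction of $Q$. With $\kappa(u)=u_+-(u-1)_+$, take
$$f_t(x)=\alpha\,\kappa(-x_1)+c\,\kappa(q(x)+t).$$
The second hidden layer has a bounded number of units. Padding with identity layers therefore keeps the product of the Frobenius norms $O(n^{0.9})$. ∎

**Lemma 7.** *Take $\ell$, $\lambda$ and $n_{\rm u}$ as in Theorem 1, and let $\Phi$ be any correction. Suppose that, with probability tending to one, some $g\in\mathcal G$ has $R_\Phi(g)\le\lambda$ and $N(g)=O(n^{0.9}\ln n)$. Then:*

(a) *$N(g_\Phi)=O_p(n^{0.9}\ln n)$ and $R_\Phi(g_\Phi)=o_p(1)$;*

(b) *for every bounded Lipschitz $\chi$, the averages of $\chi(g_\Phi)$ over the P points in $I$ and over the U points in $I$ both equal $\mathbb E_I\chi(g_\Phi)+o_p(1)$;*

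(c) *if $\mu<1$, then $B(g_\Phi)\le o_p(1)$ and $A(g_\Phi)+\mu B(g_\Phi)\le o_p(1)$.*

*Proof.* (a) By (1), $R_\Phi(g_\Phi)+\lambda\Omega(g_\Phi)\le\lambda(\Omega(g)+2)$. This bounds $\Omega(g_\Phi)$. The right-hand side vanishes because $\lambda\le n^{-2/L}$.

(b) Cut $I$ into $\lceil n^{0.95}\rceil$ equal bins. By (a), the oscillation of $\chi(g_\Phi)$ within a bin is uniformly $o_p(1)$. With probability tending to one, both samples have at least a constant times $n$ points in $I$. Their bin frequencies are thus within $O_p(n^{-0.025})$ of uniform in $\ell_1$.

(c) We omit the argument $g_\Phi$. First, $B\le A+B\le\Phi(A,B)=o_p(1)$. Next,
$$-B\le\pi_{\rm p}\widehat R_{\rm p}^-\le(\sqrt{\pi_{\rm p}}+\sqrt A)^2. \tag{7}$$
The second inequality is trivial for the sigmoid loss and is the triangle inequality for the squared loss.

Let $m=\max\{1,A+|B|\}$. Convexity and $\Phi(0,0)=0$ give $\Phi(A/m,B/m)=o_p(1)$. These points lie in a compact set, and every zero of the continuous function $\Phi$ satisfies $a+\mu b\le0$. Hence $A+\mu B\le m\cdot o_p(1)$. By (7), this gives $A\le(\mu+o_p(1))(1+\sqrt A)^2$. Since $\mu<1$, both $A$ and $m$ are $O_p(1)$, and (c) follows. ∎

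We turn to the theorem, where $w=1/2$ and $\pi_{\rm p}=(1+\epsilon)/2$. Apply Lemma 6 with $\alpha=c=1$. Put $g_t=\beta(2f_t-1)$, with $\beta=1$ for the squared loss and $\beta=\ln(1/\lambda)$ for the sigmoid loss.

All P points have $g_t=\beta$, so $A(g_t)\le\lambda$. Moreover, $B(g_2)>0$, while $B(g_0)\to1/2-\pi_{\rm p}<0$ in probability. With probability tending to one, some $t$ therefore has $B(g_t)=0$ and $R_\Phi(g_t)=A(g_t)\le\lambda$. Thus Lemma 7 applies, for every correction.

Now let $\mu=0$, and put $\chi_\pm=\min\{1,\ell(\cdot,\pm1)\}$. By (c), $A(g_\Phi)\to0$, so (b) gives $\mathbb E_I\chi_+(g_\Phi)\to0$. Hence $g_\Phi>0$ and $\chi_-(g_\Phi)=1-o(1)$ on all but a vanishing fraction of $I$. By (b), the same holds for the U points in $I$.

By (c) and (7), $\widehat R_{\rm u}^-(g_\Phi)\le\pi_{\rm p}+o_p(1)$. Splitting the U points between $I$ and $Q$ yields
$$\tfrac12+\tfrac12\widehat{\mathbb E}_Q\chi_-(g_\Phi)\le\tfrac12(1+\epsilon)+o_p(1).$$
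Since $\chi_-\ge1/4$ on $[0,\infty)$, at most a fraction $4\epsilon+o_p(1)$ of the U points in $Q$ have $g_\Phi\ge0$. Therefore
$${\rm err}_{\rm U}(g_\Phi)\ge\tfrac12(1-\epsilon)+\tfrac12(1-4\epsilon)-o_p(1)\ge1-3\epsilon-o_p(1).$$

If $n_{\rm u}\ge n^2$, apply (a) and (6) with $\psi(x,t)=1_Q(x)\chi_-(t)$. This replaces $\widehat{\mathbb E}_Q$ by the uniform average over $Q$ and gives the same bound for ${\rm err}(g_\Phi)$. ∎

### A.3 Proof of Lemma 3

Suppose that both inequalities fail. Put
$$g_t=(1-t)g_\Phi+th,\qquad v=R_\Phi(g_\Phi),\qquad D=\tfrac14\widehat{\mathbb E}_{\rm u}(g_\Phi-h)^2.$$
For $t\in[s,1]$, (5) and $(1-s)^{2/L}\le1-2s/L$ give
$$\Omega(g_t)\le(1-2s/L)\,\Omega(g_\Phi)+\Omega(h)<\Omega(g_\Phi)-1.$$
By (1), $R_\Phi(g_t)>v$ for all such $t$. In other words, the curve $(A_t,r_t)=(A(g_t),\widehat R_{\rm pu}(g_t))$, $t\in[s,1]$, avoids the convex set
$$\mathcal S=\{(a,r):a\ge0,\ \Phi(a,r-a)\le v\}.$$
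We derive a contradiction by showing that the curve starts below $\mathcal S$ and ends above it.

The set $\mathcal S$ lies in $\{r\le v\}$ and contains $(0,0)$, $(0,v)$ and $P=(A_0,r_0)$. It also contains $Z=(A_1,A_1-A_1/\nu)$, because $\Phi$ vanishes on the segment from $(0,0)$ to $(a_0,b_0)$ and $A_1\le a_0$.

For the squared loss, $A$ is convex and $\widehat R_{\rm pu}(g)=\frac14\widehat{\mathbb E}_{\rm u}(g+1)^2-\pi_{\rm p}\widehat{\mathbb E}_{\rm p}g$. Hence
$$A_t\le(1-t)A_0+tA_1,\qquad r_t=(1-t)r_0+t\big(r_1-(1-t)D\big).$$

The failure of the second inequality says that $r_1-(1-s)D<A_1-A_1/\nu$. So $(A_s,r_s)$ is coordinatewise at most $W=(1-s)P+sZ\in\mathcal S$. The segment from $(0,v)$ to $W$ then contains a point of $\mathcal S$ vertically at or above $(A_s,r_s)$. At the other end of the curve, $r_1\ge0\ge A_1-A_1/\nu$, so $Z$ is vertically at or below $(A_1,r_1)$.

Join the origin to whichever of $P$ and $Z$ has the larger first coordinate. This gives a slope $\gamma$ with $(a,\gamma a)\in\mathcal S$ for $0\le a\le\max\{A_0,A_1\}$; take $\gamma=0$ if this maximum is zero. Vertical sections of $\mathcal S$ are intervals and the curve avoids them, so $r_s<\gamma A_s$ and $r_1>\gamma A_1$. By continuity, $r_t=\gamma A_t$ for some $t\in(s,1)$. This point belongs to $\mathcal S$, a contradiction. ∎

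### A.4 Proof of Theorem 2

Fix $s\in(0,1)$ and $h\in\mathcal G$ with $R(h)>0$ and $\pi_{\rm p}R_{\rm p}^+(h)<a_0$. Both partial risks are continuous on $L^2(p)$, so such an $h$ can be chosen arbitrarily close to $g^*$. By the law of large numbers, Lemma 3 applies with probability tending to one.

In its first case, $g_\Phi$ lies in a fixed ball. On that ball, (6) shows that $R_{\rm U}$ and $\widehat R_{\rm pu}$ converge uniformly to $R$. Using $\widehat R_{\rm pu}\le R_\Phi$, (1) and the continuity of $\Phi$, we obtain
$$R_{\rm U}(g_\Phi)\le R_\Phi(h)+\lambda(\Omega(h)+1)+o_p(1)=R(h)+o_p(1).$$

In its second case, we use the identity
$$R_{\rm U}(g)=\widehat{\mathbb E}_{\rm u}[\eta(1-\eta)]+\tfrac14\widehat{\mathbb E}_{\rm u}(g-g^*)^2. \tag{8}$$
The triangle inequality gives
$$R_{\rm U}(g_\Phi)\le R^*+\Bigg(\sqrt{\frac{\pi_{\rm p}R_{\rm p}^+(h)/\nu+\pi_{\rm n}R_{\rm n}^-(h)}{1-s}}+\frac12\|h-g^*\|_{L^2(p)}\Bigg)^2+o_p(1).$$

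Letting $s\to0$ and $h\to g^*$ in both cases proves the first inequality in (2). The second follows from $\nu\le1$.

For the test risk, note that $R_{\rm U}([g_\Phi])\le R_{\rm U}(g_\Phi)$ and that the truncated loss is bounded and Lipschitz. Hence (6) transfers the bound to $R([g_\Phi])$ when $N(g_\Phi)=o_p(\sqrt{n_{\rm u}})$. Finally, taking $g=0$ in (1) gives $\lambda\Omega(g_\Phi)\le1/4+\lambda$, so $N(g_\Phi)=O(\lambda^{-L/2})$. ∎

### A.5 Proof of Theorem 4

Choose a zero $(a_0,b_0)$ of $\Phi$ with $\nu=a_0/|b_0|\in(0,\mu]$ close to $\mu$. For small $\epsilon$, put $w=\epsilon(1-\nu)/\nu$.

Apply Lemma 6 with $\alpha=0$ and height $c_\nu=1/(1-\nu)$, and let $g_t=2f_t-1$. The value $A(g_t)$ does not depend on $t$. It tends to $(1-w)\epsilon+w(c_\nu-1)^2$, which lies in $(0,a_0)$ for small $\epsilon$. Also $B(g_0)\to-wc_\nu^2$ and $B(g_2)\to0$. Thus $A+\nu B$ tends to $-w\epsilon<0$ at $g_0$ and has a positive limit at $g_2$.

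With probability tending to one, some $g_t$ therefore has $A+\nu B=0$ and $A\le a_0$. Convexity gives $R_\Phi(g_t)=0$, so Lemma 7 applies.

Let $f=(1+g_\Phi)/2$ and $c=1/(1-\mu)$. Completing the square gives
$$A(g_\Phi)+\mu B(g_\Phi)=\frac{\pi_{\rm p}}c\,\widehat{\mathbb E}_{\rm p}(f-c)^2+\mu\,\widehat{\mathbb E}_{\rm u}f^2-\pi_{\rm p}\mu c.$$
Replacing $f$ by its truncation $\bar f$ to $[0,c]$ increases neither square. Drop the P points in $Q$, divide by $\mu$, and use Lemma 7(b) and (c). With $\theta=\epsilon/(\mu c)$, we obtain
$$(1-w)\,\mathbb E_I\big[\theta(\bar f-c)^2+\bar f^2\big]+w\,\widehat{\mathbb E}_Q\bar f^2\le\pi_{\rm p}c+o_p(1).$$
The bracket is at least $c^2\theta/(1+\theta)$, and $\pi_{\rm p}=w+(1-w)\epsilon$. Hence $\widehat{\mathbb E}_Q\bar f^2\le\zeta+o_p(1)$, where
$$\zeta=c\bigg[1-\frac{(1-w)\nu}{1-\nu}\Big(\frac1{\mu(1+\theta)}-1\Big)\bigg].$$
This tends to zero as $\epsilon\to0$ and $\nu\to\mu$.

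Since $g^*=1$ on $Q$, (8) gives
$$R_{\rm U}([g_\Phi])\ge R^*+w(1-2\sqrt\zeta)-o_p(1).$$
We have $R^*=(1-w)\epsilon(1-\epsilon)\le\epsilon$, so $w\ge(1/\nu-1)R^*$. Taking $\nu$ close to $\mu$ and $\epsilon$ small proves the claim. If $n_{\rm u}\ge n_{\rm p}^2$, Lemma 7(a) and (6) transfer it to the test risk. ∎

### A.6 Proof of Theorem 5

Write $f_g=\ell(g,-1)=1-\ell(g,+1)$. From the definitions,
$$\widehat R_{\rm pu}=2A+\widehat R_{\rm u}^--\pi_{\rm p},\qquad\widehat R_{\rm pu}-2B=A-B=\pi_{\rm p}-\widehat R_{\rm u}^-,\qquad R=\pi_{\rm p}-R_{\rm u}^-+2\pi_{\rm n}R_{\rm n}^-.$$
Consequently,
$$R(\widehat g)-\widehat R_{\rm pu}(\widehat g)+2B(\widehat g)=2\pi_{\rm n}R_{\rm n}^-(\widehat g)-\Delta. \tag{9}$$
The main task is to bound $R_{\rm n}^-(\widehat g)$.

Attach hidden labels to the U points, and let $k$ of them be positive. Split $\widehat R_{\rm u}^-(g)=T(g)+F(g)$ into the contributions of the positive and the negative points. Let $\widehat e_{\rm p}=\pi_{\rm p}\widehat{\mathbb E}_{\rm p}1\{h<1\}$. Let $\widehat e_{\rm n}$ be the fraction of U points that are negative and have $h>-1$. By Hoeffding's inequality, each of
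$$\widehat e_{\rm p}\le e_{\rm p}+\frac{C_\delta\pi_{\rm p}}{\sqrt{n_{\rm p}}},\qquad\widehat e_{\rm n}\le e_{\rm n}+\frac{C_\delta}{\sqrt{n_{\rm u}}},\qquad\frac k{n_{\rm u}}\le\pi_{\rm p}+\frac{C_\delta}{\sqrt{n_{\rm u}}} \tag{10}$$
fails with probability at most $\delta/4$.

Firstly, we bound $F(\widehat g)$. Let $g'=\widehat g+M(h-1)$, or $g'=\min\{\widehat g,Mh\}$ in the model with minima. In both cases:

- $g'\le\widehat g$ everywhere;
- $f_{g'}\ge f_{\widehat g}-1/n_{\rm u}$ wherever $h=1$;
- $f_{g'}\le e^{-M}\le1/n_{\rm u}$ at the U points with $h\le-1$;
- $\Omega(g')\le\Omega(\widehat g)+M^{2/L}(\Omega(h)+L)$.

It follows that $A(g')\le A(\widehat g)+\widehat e_{\rm p}+1/n_{\rm u}$, that $T(g')\le T(\widehat g)$, and that $F(g')\le\widehat e_{\rm n}+1/n_{\rm u}$. Comparing the objectives of $\widehat g$ and $g'$ gives
$$F(\widehat g)\le2\widehat e_{\rm p}+\widehat e_{\rm n}+3/n_{\rm u}+\lambda M^{2/L}(\Omega(h)+L)+\xi. \tag{11}$$

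Secondly, we bound $T(\widehat g)$, adapting Lemma 1 of [16]. Condition on $\mathcal X_{\rm p}$, the hidden labels and the negative U points. The positive U points are then i.i.d. from $p_{\rm p}$. Put
$$J=\widehat R_{\rm pu}+\lambda\Omega,\qquad J^\circ=J-T+(k/n_{\rm u})R_{\rm p}^-.$$
The functional $J^\circ$ is determined by the conditioning. Choose $g^\circ$ within $1/n_{\rm u}$ of its infimum; this can be done measurably, since rational weights suffice. By Hoeffding's inequality, $J(g^\circ)-J^\circ(g^\circ)\le C_\delta/\sqrt{n_{\rm u}}$ except with probability $\delta/4$. On that event,
$$T(\widehat g)-\frac k{n_{\rm u}}R_{\rm p}^-(\widehat g)=J(\widehat g)-J^\circ(\widehat g)\le\xi+\frac1{n_{\rm u}}+\frac{C_\delta}{\sqrt{n_{\rm u}}}. \tag{12}$$

Thirdly, we combine (10)–(12). Since $4/n_{\rm u}\le5C_\delta/\sqrt{n_{\rm u}}$,
$$\pi_{\rm n}R_{\rm n}^-(\widehat g)=\Delta+F(\widehat g)+T(\widehat g)-\pi_{\rm p}R_{\rm p}^-(\widehat g)\le\Delta+\mathcal E.$$
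By (9) and $R_{\rm n}^-\ge0$,
$$-\Delta\le R(\widehat g)-\widehat R_{\rm pu}(\widehat g)+2B(\widehat g)\le\Delta+2\mathcal E. \tag{13}$$

Finally, we compare $\widehat g$ with $Mh$. We have $A(Mh)\le\widehat e_{\rm p}+1/n_{\rm u}$ and $\widehat R_{\rm u}^-(Mh)\le k/n_{\rm u}+\widehat e_{\rm n}+1/n_{\rm u}$. Hence (10) gives
$$\widehat R_{\rm pu}(\widehat g)\le\widehat R_{\rm pu}(Mh)+\lambda M^{2/L}\Omega(h)+\xi\le\mathcal E.$$
Together with (13) and $A\ge0$, this proves (4).

If $B(\widehat g)\le0$, then (3) follows directly from (13). Otherwise $0<B(\widehat g)\le\widehat R_{\rm pu}(\widehat g)\le\mathcal E$, and subtracting $2B(\widehat g)$ in (13) gives (3). ∎
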